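# An Obtuse-Cone Criterion for the Viscosity Approximation of G-Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kheawborisut and Kangtunyakarn studied a viscosity iteration for two $G$-variational inequalities and a $G$-nonexpansive mapping on a convex, symmetric, transitive graph with Property G. We observe that such a graph is complete, and we extend their theorem to directed graphs. Throughout, the edge set is convex and contains the loops, the mappings in the iteration preserve edges, and the component of the starting point contains the first anchor and a common solution. If this component is closed and its edges generate an obtuse cone, then, under mild conditions on the weights, the iteration converges strongly to the solution of $z=P_\Gamma f(z)$. Symmetry, transitivity, Property G and domination are not needed, and the operators need not be monotone. For closed components with a closed edge cone, obtuseness is also necessary for convergence for all data. For an arbitrary edge cone, we prove convergence when reachability is closed, the starting point and anchors are ascending, and the two operator weights stay away from zero.

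**Keywords:** $G$-variational inequality; $G$-nonexpansive mapping; viscosity approximation; obtuse cone; uniformly smooth renorming

**MSC:** 47H09; 47H10; 47J25

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. We write $P_C$ for the metric projection and $F(T)$ for the fixed point set of a mapping $T$. Let $G=(C,E(G))$ be a directed graph. We write $x\preceq y$ if a directed path leads from $x$ to $y$. A *walk* is a path whose edges may be traversed in either direction. The *component* of a point is the set of points joined to it by walks.

For $A:C\to H$, the solution set of the variational inequality is
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
Testing only those $y$ with $(x,y)\in E(G)$ gives the set $G\text{-}VI(C,A)\supset VI(C,A)$ of Kangtunyakarn [1]. The following classes of mappings come from [1–3].

**Definition 1.** A mapping $T:C\to C$ is *edge-preserving* if $(Tx,Ty)\in E(G)$ for every edge $(x,y)$. It is *$G$-nonexpansive* if also $\|Tx-Ty\|\le\|x-y\|$ on edges, and a *$G$-contraction* if this holds with a factor $\theta\in(0,1)$. An operator $A:C\to H$ is *$\eta$-GISM*, where $\eta>0$, if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ on edges.

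Tiammee et al. [3] proved a convergence theorem for the Halpern iteration of a $G$-nonexpansive mapping. They assumed domination conditions on the iterates and *Property G*: every sequence $y_n\rightharpoonup y$ in $C$ has a subsequence with $(y_{n_k},y)\in E(G)$. Kangtunyakarn [1] added a $G$-variational inequality. Kheawborisut and Kangtunyakarn [4] then considered the following viscosity scheme, in the sense of Moudafi [5]:
$$x_{n+1}=\alpha_nf(x_n)+\beta_nSx_n+\gamma_nTx_n,\qquad S=P_C\big(I-\lambda(aA+(1-a)B)\big).\tag{1}$$
Here $\alpha_n,\beta_n,\gamma_n\ge0$ and $\alpha_n+\beta_n+\gamma_n=1$. Their main theorem assumes that $E(G)$ is convex, symmetric and transitive, that Property G holds, and that $aA+(1-a)B$ has a zero. These hypotheses force $E(G)=C\times C$ (Lemma 2).

Among related methods, Khuangsatung et al. [6] studied a regularization scheme, and Sripattanet and Kangtunyakarn [7] proved convergence of an intermixed scheme without Property G. For mappings that are nonexpansive only along a graph or an order, there are existence theorems [8,9] and convergence theorems for Picard iterates and their averages [10,11]. We know of no earlier result that determines the directed graphs on which (1) converges.

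In this paper we study that question under the following hypotheses.

- **(H1)** $E(G)$ is convex and contains all loops, and $D$ is the component of $x_0\in C$.
- **(H2)** $T$ is $G$-nonexpansive, $f$ is a $G$-contraction with coefficient $\theta$, $A$ and $B$ are $\eta$-GISM, $a\in(0,1)$, $\lambda\in(0,2\eta)$, and $S$ is edge-preserving.
- **(H3)** $f(x_0)\in D$ and $\Gamma:=D\cap F(T)\cap VI(C,A)\cap VI(C,B)\neq\emptyset$.

Every point of $\Gamma$ solves both $G$-variational inequalities. In the setting of [4], the mapping $S$ automatically preserves edges and $\Gamma$ is the solution set used there.

The answer depends on the cone generated by the edges of $D$. Theorem 1 gives strong convergence to the solution of $z=P_\Gamma f(z)$ when $D$ is closed, this cone is obtuse, $\sum\alpha_n=\infty$ and $\alpha_n=o(\beta_n\gamma_n)$. Theorem 2 constructs a divergent iteration whenever the cone is closed and not obtuse. Theorem 3 treats arbitrary cones when $\preceq$ is closed, $\liminf\beta_n\gamma_n>0$, and the starting point and anchors satisfy an order condition.

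In Theorem 1, the mapping $T$ may increase the distance to a fixed point (Example 1), so the usual Hilbert space argument is unavailable. We construct one equivalent uniformly smooth norm in which all $G$-nonexpansive self-mappings of $D$ are nonexpansive. We then show that the resulting limit is still given by the metric projection for the original norm.

## 2. Preliminaries

We assume (H1) from now on. For $x,y$ in one component, let $d(x,y)$ be the infimum of $\sum_i\|y_i-y_{i-1}\|$ over all walks $x=y_0,\dots,y_m=y$. This is a metric on each component, and $d(x,y)\ge\|x-y\|$. The first lemma takes the place of transitivity.

**Lemma 1.**

1. *The relation $\preceq$ is a convex subset of $C\times C$, the set $D$ is convex, and $d$ is jointly convex on $D\times D$.*
2. *If $x\preceq y$, then $d(x,y)=\|x-y\|$.*
3. *On each polytope in $D$, the metric $d$ is bounded and every $d$-Lipschitz mapping is norm continuous.*
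4. *Let $\Phi:D\to D$ preserve edges and let $\Psi$ map $D$ into a normed space. If $\|\Phi x-\Phi y\|^2+\|\Psi x-\Psi y\|^2\le\|x-y\|^2$ on edges, then*
$$d(\Phi x,\Phi y)^2+\|\Psi x-\Psi y\|^2\le d(x,y)^2\qquad(x,y\in D).$$

**Proof.** (1) A convex combination of an edge and a loop is an edge. We can therefore pass from $tx+(1-t)x'$ to $ty+(1-t)y'$ by moving $x$ to $y$ along a walk or directed path, and then moving $x'$ to $y'$. The two lengths are multiplied by $t$ and $1-t$.

(2) Let $x=y_0,\dots,y_m=y$ be a directed path and put $v=y-x$. Let $c$ be the mean of $y_0,\dots,y_{m-1}$. Averaging the edges of the path shows that $(c,c+v/m)$ is an edge. For $N\ge1$ and $\varepsilon=m/(m+N)$, the points
$$(1-\varepsilon)(x+jv/N)+\varepsilon c,\qquad 0\le j\le N,$$
thus form a directed path. Hence $d(x,y)\le\varepsilon d(x,c)+(1-\varepsilon)\|v\|+\varepsilon d(c,y)$. Let $N\to\infty$.

(3) For two convex combinations of points $y_i\in D$, part (1) gives
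$$d\Big(\sum s_iy_i,\sum t_iy_i\Big)\le\max_{i,j}d(y_i,y_j)\sum|s_i-t_i|.$$
Both claims follow, since the simplex of coefficients is compact.

(4) Sum along a walk, using the triangle inequality in $\mathbb R^2$. $\square$

The next lemma explains why we avoid Property G.

**Lemma 2.** *Under Property G, we have $D=C$ and $d(x,y)=\|x-y\|$, so every $G$-nonexpansive mapping is nonexpansive. If $G$ is also symmetric and transitive, then $E(G)=C\times C$.*

**Proof.** Each $w\in C$ has a relative neighborhood whose points $w'$ all satisfy $(w',w)\in E(G)$. Otherwise some sequence converging to $w$ would violate Property G. Given $x,y\in C$, consider those $t\in[0,1]$ for which a walk moving monotonically along $[x,y]$ joins $x$ to $x+t(y-x)$. By the neighborhood property, their supremum is attained and equals $1$. All the assertions follow. $\square$

Define
$$W_t=tS+(1-t)T,\qquad W=W_{1/2},\qquad Rx=(x-Sx,\,x-Tx)\in H\oplus H.$$

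**Lemma 3.** *Assume (H1)–(H3). Then $S$, $T$ and $f$ map $D$ into $D$, and $d(f(x),f(y))\le\theta d(x,y)$. There is $\kappa>0$ such that*
$$d(W_tx,W_ty)^2+\kappa t(1-t)\|Rx-Ry\|^2\le d(x,y)^2\qquad(x,y\in D,\ 0\le t\le1).\tag{2}$$
*Moreover, $\Gamma=\{x\in D:Rx=0\}=D\cap F(W)$, and this set is convex.*

**Proof.** Put $M=aA+(1-a)B$ and fix $p\in\Gamma$. Then $p\in VI(C,M)=F(S)$, so $Rp=0$. Each of $S,T,f$ preserves edges and sends some point of $D$ into $D$, which gives the first assertions.

Let $\Delta$ denote the increment along an edge $(x,y)$, and put $q=a\|\Delta A\|^2+(1-a)\|\Delta B\|^2\ge\|\Delta M\|^2$. Firm nonexpansiveness of $P_C$ and the GISM inequalities give
$$\|\Delta S\|^2\le\|x-y\|^2-\lambda(2\eta-\lambda)q-\|\Delta(I-S)-\lambda\Delta M\|^2.$$
Thus, for a constant $\kappa_1\in(0,1]$,
$$\|\Delta S\|^2+\kappa_1\big(q+\|\Delta(I-S)\|^2\big)\le\|x-y\|^2.\tag{3}$$
It follows that
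$$\|\Delta W_t\|^2\le\|x-y\|^2-t\kappa_1\|\Delta(I-S)\|^2-t(1-t)\|\Delta S-\Delta T\|^2.$$
Also $\|\Delta R\|^2\le3\|\Delta(I-S)\|^2+2\|\Delta S-\Delta T\|^2$, and $W_t$ preserves edges by convexity. Lemma 1(4) gives (2) with $\kappa=\kappa_1/3$.

If $x\in D\cap F(W)$, then (2) with $y=p$ gives $Rx=0$. If $x\in D$ and $Rx=0$, then (3) and Lemma 1(4) give $Ax=Ap$ and $Bx=Bp$. Since $x\in VI(C,M)$,
$$a\langle Ap,x-p\rangle+(1-a)\langle Bp,x-p\rangle\le0.$$
Both terms are nonnegative, so both vanish. Hence $\langle Ax,y-x\rangle=\langle Ap,y-p\rangle\ge0$ for $y\in C$, and likewise for $B$. Thus $x\in\Gamma$.

Finally, let $x\in[p,p']$ with $p,p'\in\Gamma$. Convexity of $d$ gives $d(p,x)+d(x,p')\le d(p,p')$. If $Rx\ne0$, then (2) gives $d(p,Wx)+d(Wx,p')<d(p,p')$, which is impossible. $\square$

We now introduce the geometric condition. The *edge cone* of $D$ is the convex cone
$$K_0=\{t(y-x):t\ge0,\ (x,y)\in E(G),\ x,y\in D\}.$$
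The linear space $K_0-K_0$ contains $D-D$. Put
$$K=\overline{K_0},\qquad Y=\overline{K_0-K_0},\qquad K^*=\{\varphi\in Y:\langle\varphi,k\rangle\ge0\text{ for all }k\in K\},$$
and write $v^+=P_{K^*}v$ for $v\in Y$. By Moreau's decomposition [12], $v^+-v\in K$ and $\langle v^+,v^+-v\rangle=0$. Moreover, $v^+$ is the element of least norm in $v+K$. This operation underlies the lattice-like operations of Németh and Németh [13].

**Definition 2.** The component $D$ is *obtuse* if $v^+\in K_0$ and $v^+-v\in K_0$ for every $v\in K_0-K_0$.

By continuity, obtuseness implies $K^*\subset K$, and hence $Y=K-K$. **If $K_0$ is closed, obtuseness is equivalent to $K^*\subset K$.** Every component of a symmetric graph is obtuse, because $K_0$ is then a subspace and $v^+=0$.

Let $\mathcal L$ be the set of bounded linear operators $L$ on $Y$ such that $L(K)\subset K$ and $\|Lk\|\le\|k\|$ for $k\in K$. If $K^*\subset K$, then
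$$\|Lv\|\le\|v^+\|+\|v^+-v\|\le\sqrt2\,\|v\|,\tag{4}$$
so $\mathcal L$ is compact in the weak operator topology. The following mean value lemma reduces nonlinear mappings to $\mathcal L$. It does not require $D$ to have interior points.

**Lemma 4.** *Let $D$ be obtuse. Suppose that $\Phi:D\to H$ satisfies $\Phi y-\Phi x\in K$ and $\|\Phi y-\Phi x\|\le\|y-x\|$ on the edges $(x,y)$ of $D$. For each parallelogram $\Pi=x+[0,1]v+[0,1]w\subset D$ there is $L\in\mathcal L$ with*
$$Lv=\int_0^1[\Phi(x+v+tw)-\Phi(x+tw)]\,dt,\qquad Lw=\int_0^1[\Phi(x+sv+w)-\Phi(x+sv)]\,ds.\tag{5}$$
*In particular, for $x,y\in D$ there is $L\in\mathcal L$ with $\Phi y-\Phi x=L(y-x)$.*

**Proof.** Take a finite nonempty set $\mathcal F\subset K_0$ whose span $Z$ contains $v$ and $w$. For each $k\in\mathcal F$, choose an edge of $D$ whose increment is a positive multiple of $k$. Let $c$ be the mean of the midpoints of these edges. By moving the midpoints along their edges, we find $r>0$ such that $(c+\xi,c+\xi+tk)$ is an edge whenever $\xi\in Z$, $\|\xi\|<r$, $k\in\mathcal F$ and $0\le t\le r$. All these points lie in one polytope in $D$.

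Let $\chi$ be a smooth probability density on $Z$ supported in $\{\|\xi\|<r/2\}$. For $0<\varepsilon<1$, set
$$\Phi_\varepsilon(y)=\int_Z\Phi\big((1-\varepsilon)y+\varepsilon(c+\xi)\big)\chi(\xi)\,d\xi.$$
The mapping $\Phi$ is $d$-Lipschitz. By Lemma 1, the convolution $\Phi_\varepsilon$ is defined and smooth near $\Pi$ in $x+Z$, and $\Phi_\varepsilon\to\Phi$ uniformly on $\Pi$ as $\varepsilon\to0$.

Let $L_{\mathcal F,\varepsilon}:Z\to Y$ be the average of the derivative $\Phi_\varepsilon'(x+sv+tw)$ over $(s,t)\in[0,1]^2$. It satisfies (5) with $\Phi_\varepsilon$ in place of $\Phi$. For $k\in\mathcal F$, difference quotients show that $L_{\mathcal F,\varepsilon}k\in K$ and $\|L_{\mathcal F,\varepsilon}k\|\le\|k\|$.

For each pair $(\mathcal F,j)$ with $j\in\mathbb N$, choose $\varepsilon$ so that $\sup_\Pi\|\Phi_\varepsilon-\Phi\|<1/j$. Take pointwise weak limits along an ultrafilter containing the tails of this directed set. We obtain a linear map $L$ on $K_0-K_0$ that satisfies (5), with $Lk\in K$ and $\|Lk\|\le\|k\|$ on $K_0$. By Definition 2, estimate (4) holds on $K_0-K_0$. So $L$ extends to an element of $\mathcal L$. The last assertion is the case $w=0$. $\square$

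The next lemma is the main tool. Combining a sequence of norms into one is an idea that goes back to Asplund [14].

**Lemma 5.** *If $K^*\subset K$, then $Y$ has a uniformly smooth norm $\|\cdot\|_\circ$ such that $\|v\|\le\|v\|_\circ\le6\|v\|$ and $\|Lv\|_\circ\le\|v\|_\circ$ for all $v\in Y$ and $L\in\mathcal L$.*

**Proof.** Define seminorms $m$ and $N$ by
$$m(v)=\inf\{\|w\|:w\pm v\in K\},\qquad N(v)^2=\operatorname{dist}(v,-K)^2+\operatorname{dist}(v,K)^2=\|v^+\|^2+\|(-v)^+\|^2.$$
Since $K^*\subset K$, both $w=2v^+-v$ and $w=v^++(-v)^+$ are admissible in the infimum. They give
$$m(v)\le\|v\|,\qquad m(v)^2\le2N(v)^2.\tag{6}$$
By the parallelogram law,
$$\|v\|^2+m(v)^2=\inf\{2\|k\|^2+2\|k'\|^2:k,k'\in K,\ k-k'=v\},$$
and no $L\in\mathcal L$ increases this quantity. Nor does $L$ increase $N$, since $\operatorname{dist}(Lv,-K)\le\|L(v^+)\|\le\|v^+\|$, and similarly for $-v$.

For $j\ge1$, put
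$$g_j(v)=2^j\big(\|v\|^2+m(v)^2+8^jN(v)^2\big),\qquad \|v\|_\circ^2=\inf\Big\{\sum_jg_j(v_j):v=\sum_jv_j\Big\},$$
where the sums are finite. Each $g_j$ is the square of a norm, so $\|\cdot\|_\circ$ is a seminorm, and no $L\in\mathcal L$ increases it. The Cauchy–Schwarz inequality gives $\|v\|^2\le\sum2^j\|v_j\|^2$, while $g_1(v)\le36\|v\|^2$. This proves the two-sided bound.

For a function $g$, call $g(v+h)+g(v-h)-2g(v)$ its second difference. For the squared distance to a closed convex set, it is at most $2\|h\|^2$, as one sees by using the point nearest to $v$ for both $v\pm h$. For $m^2$, it is at most $4m(v)\|h\|+2\|h\|^2$. Hence the second difference of $g_j$ is at most
$$8\cdot16^j\|h\|^2+4\cdot2^jm(v)\|h\|.$$

Let $\|v\|_\circ=1$, and take a decomposition with $\sum_i g_i(v_i)\le1+\delta\le2$. Then $16^jN(v_j)^2\le2$, so $m(v_j)\le2\cdot4^{-j}$ by (6). Add $\pm h$ to the $j$th summand and let $\delta\to0$. This yields
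$$\|v+h\|_\circ^2+\|v-h\|_\circ^2-2\le8\big(16^j\|h\|_\circ^2+2^{-j}\|h\|_\circ\big).$$
Since $2(s-1)\le s^2-1$, the modulus of smoothness satisfies $\varrho(\tau)\le2(16^j\tau^2+2^{-j}\tau)$ for every $j$. Thus $\varrho(\tau)/\tau\to0$ as $\tau\to0$. $\square$

Operators in $\mathcal L$ can have norm greater than $1$, but they keep a familiar property of contractions.

**Lemma 6.** *If $K^*\subset K$, $L\in\mathcal L$ and $Lv=v$, then $L^*v=v$.*

**Proof.** Put $V=\ker(I-L)$. For $v\in V$, we have $L(v^+)\in v+K$ and $\|L(v^+)\|\le\|v^+\|$. Minimality of $v^+$ gives $v^+\in V$.

Let $c\in V\cap K^*$ and $\varphi=L^*c$. Then $\varphi\in K^*\subset K$, so $\|\varphi\|^2=\langle L\varphi,c\rangle\le\|\varphi\|\|c\|$. Also $\langle\varphi,c\rangle=\|c\|^2$. Hence $\varphi=c$.

Next let $v\in V$ be orthogonal to $V\cap K^*$. Then $\|(\pm v)^+\|^2=\langle\pm v,(\pm v)^+\rangle=0$, so $\pm v\in K$. Therefore $\|tv+Lk\|\le\|tv+k\|$ for all $k\in K$ and all real $t$. This forces $\langle v,Lk-k\rangle=0$, so $L^*v=v$. Vectors of these two kinds span a dense subspace of $V$. $\square$

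We shall use Reich's theorem in the following form.

**Lemma 7** ([15]). *Let $U$ be a nonexpansive self-mapping of a closed convex subset $D$ of a uniformly smooth Banach space, with $F(U)\ne\emptyset$. For $u\in D$, the solution of $z_t=tu+(1-t)Uz_t$ converges strongly, as $t\downarrow0$, to a point $Qu$. The mapping $Q$ is a nonexpansive retraction onto $F(U)$, and*
$$Q\big(Qu+\tau(u-Qu)\big)=Qu\qquad(0\le\tau\le1).\tag{7}$$

Let $J:Y\to Y$ be the gradient of $\frac12\|\cdot\|_\circ^2$, that is, the duality mapping of the new norm. By uniform smoothness, it is uniformly continuous on bounded sets. We now identify Reich's retraction.

**Lemma 8.** *Assume (H1)–(H3), with $D$ closed and obtuse. Then $\Gamma$ is closed and convex, and the Hilbert space projection $P_\Gamma$ is $\|\cdot\|_\circ$-nonexpansive on $D$. If $u\in D$ and $\{y_n\}\subset D$ is bounded with $Ry_n\to0$, then*
$$\limsup_n\langle u-P_\Gamma u,J(y_n-P_\Gamma u)\rangle\le0.\tag{8}$$

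**Proof.** By Lemmas 4 and 5, $W$ is $\|\cdot\|_\circ$-nonexpansive on $D\subset x_0+Y$. So $\Gamma$ is closed, and it is convex by Lemma 3. After a translation, Lemma 7 provides a retraction $Q:D\to\Gamma$.

The point $z_t$ is the limit of the Picard iterates of $y\mapsto tu+(1-t)Wy$ starting at $u$. Each iterate is a $G$-nonexpansive function of $u$. Passing to the limits shows that $Q$ satisfies the hypothesis of Lemma 4.

We prove that $Q=P_\Gamma$ on $D$. Fix $p\in\Gamma$, and put $u_s=p+s(u-p)$ and $y(s)=Qu_s$ for $s\in[0,1]$. The curve $y$ is Lipschitz, hence differentiable almost everywhere. At a point $s\in(0,1)$ of differentiability, put
$$v=y'(s),\qquad w=u_s-y(s),\qquad v_h=\tfrac12\big(y(s+h)-y(s)\big).$$
For small $h>0$, the parallelogram $y(s)+[0,1]v_h+[0,1]hw$ lies in the triangle with vertices $y(s)$, $y(s+h)$, $u_s$, and hence in $D$. With $s'=s+\sigma h/2$, we have
$$y(s)+\sigma v_h+\tau hw=y(s')+\tau h\big(u_{s'}-y(s')\big)+o(h),$$
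uniformly in $\sigma,\tau\in[0,1]$. By (7) and Lipschitz continuity,
$$Q\big(y(s)+\sigma v_h+\tau hw\big)=y(s)+\sigma v_h+o(h).$$
Lemma 4 gives $L_h\in\mathcal L$ with $L_hv_h=v_h+o(h)$ and $L_h(hw)=o(h)$. A weak operator cluster point $L\in\mathcal L$ satisfies $Lv=v$ and $Lw=0$. By Lemma 6,
$$\langle w,v\rangle=\langle w,L^*v\rangle=0.$$
Consequently, the Lipschitz function $\phi(s)=\|u_s-y(s)\|$ satisfies $(\phi^2)'=2\langle w,u-p\rangle\le2\phi\|u-p\|$ almost everywhere. As $\phi(0)=0$, we get $\|u-Qu\|\le\|u-p\|$. Since $p\in\Gamma$ was arbitrary, $Qu=P_\Gamma u$.

Inequality (8) follows by a standard argument (cf. [16]). Write
$$z_t-y_n=(1-t)(Wz_t-Wy_n)+(1-t)(Wy_n-y_n)+t(z_t-y_n)+t(u-z_t).$$
Pairing with $J(z_t-y_n)$ gives $\limsup_n\langle u-z_t,J(y_n-z_t)\rangle\le0$ for each $t$. Let $t\downarrow0$ and use the uniform continuity of $J$ on bounded sets. $\square$

The last lemma is a variant of the subsequence technique of Maingé [17].

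**Lemma 9.** *Let $s_n,e_n\ge0$, $\mu_n\in[0,1]$, $c_n>0$, $\sum\mu_n=\infty$ and $\mu_n/c_n\to0$. Let $\{b_n\}$ be bounded, and suppose that*
$$s_{n+1}\le(1-\mu_n)s_n+\mu_nb_n-c_ne_n$$
*for large $n$. If $\ell\ge0$ and $\limsup_j b_{n_j}\le\ell$ along every subsequence with $e_{n_j}\to0$, then $\limsup s_n\le\ell$.*

**Proof.** Let $\varepsilon>0$. For large $n$, we have $\mu_nb_n-c_ne_n\le\mu_n(\ell+\varepsilon)$. Otherwise $b_n>\ell+\varepsilon$ and $e_n=O(\mu_n/c_n)\to0$ along a subsequence. Iterating $s_{n+1}\le(1-\mu_n)s_n+\mu_n(\ell+\varepsilon)$ proves the claim. $\square$

## 3. Main Result

We begin with convergence on obtuse components.

**Theorem 1.** *Assume (H1)–(H3), and let $D$ be closed and obtuse. Suppose that*

(i) $\sum_n\alpha_n=\infty$;

(ii) *$\beta_n\gamma_n>0$ for large $n$, and $\alpha_n/(\beta_n\gamma_n)\to0$.*

*Then the sequence (1) converges strongly to the unique $z\in\Gamma$ with $z=P_\Gamma f(z)$.*

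**Proof.** Condition (ii) gives $\alpha_n\to0$. For large $n$, put $t_n=\beta_n/(1-\alpha_n)$, so that
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)W_{t_n}x_n.$$

**Step 1. The limit point.** Apply Lemmas 4 and 5 to $W_t$ and to $\theta^{-1}f$. In the norm $\|\cdot\|_\circ$, each $W_t$ is nonexpansive on $D$ and $f$ is a $\theta$-contraction. By Lemma 8, $P_\Gamma f$ has a unique fixed point $z\in D$.

**Step 2. An estimate in the path metric.** Lemmas 1 and 3 give
$$d(x_{n+1},z)\le\big(1-(1-\theta)\alpha_n\big)d(x_n,z)+\alpha_nd(f(z),z).$$
Hence $d(x_n,z)$ is bounded, and $d(f(x_n),z)\le M_0$ for some $M_0$. By convexity of $d^2$ and (2),
$$d(x_{n+1},z)^2\le(1-\alpha_n)d(x_n,z)^2+\alpha_nM_0^2-\kappa\beta_n\gamma_n\|Rx_n\|^2.\tag{9}$$

**Step 3. An estimate in the smooth norm.** Put $b_n=2\langle f(z)-z,J(x_{n+1}-z)\rangle$, a bounded sequence. Apply the inequality $\|v+h\|_\circ^2\le\|v\|_\circ^2+2\langle h,J(v+h)\rangle$ with $h=\alpha_n(f(z)-z)$ and $v+h=x_{n+1}-z$. By Step 1,
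$$\|x_{n+1}-z\|_\circ^2\le\big(1-(1-\theta)\alpha_n\big)\|x_n-z\|_\circ^2+\alpha_nb_n.\tag{10}$$
If $Rx_{n_j}\to0$, then $x_{n_j+1}-x_{n_j}\to0$. So (8), with $u=f(z)$, gives $\limsup_jb_{n_j}\le0$.

**Step 4. Convergence.** Fix $\varepsilon>0$ and put $s_n=\|x_n-z\|_\circ^2+\varepsilon d(x_n,z)^2$. By (9) and (10),
$$s_{n+1}\le\big(1-(1-\theta)\alpha_n\big)s_n+\alpha_n(b_n+\varepsilon M_0^2)-\varepsilon\kappa\beta_n\gamma_n\|Rx_n\|^2.$$
Lemma 9 gives $\limsup\|x_n-z\|^2\le\varepsilon M_0^2/(1-\theta)$. Let $\varepsilon\to0$. $\square$

For closed edge cones, the geometric hypothesis cannot be weakened. The construction uses a slowly oscillating function, a device also found in divergence examples for discounted games [18].

**Theorem 2.** *Let $E(G)$ be convex and contain all loops. Let $D$ be a component whose edge cone $K_0=K$ is closed, and suppose that $K^*\not\subset K$. Then there are a $G$-nonexpansive $T:C\to C$ and an edge $(x_0,u)$ of $D$, with $Tx_0=x_0$, such that for*
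$$A=B=0,\qquad f\equiv u,\qquad\alpha_n=\frac1{n+1},\qquad\beta_n=\gamma_n=\frac{1-\alpha_n}2,$$
*the sequence (1) does not converge weakly.*

**Proof. Step 1. The edges.** Choose $\varphi\in K^*\setminus K$, and put $e=P_K\varphi$ and $\psi=e-\varphi$. Then $0\ne\psi\in K^*$ and $\psi\perp e$. Also $e\ne0$, because $K^*\cap(-K^*)=\{0\}$. Rescale so that $\|e\|=1$.

Since $e\in K_0$, there is an edge $(p_1,p_1+4\tau e)$ of $D$ with $\tau>0$. There is also an edge $(p_2,p_2+k)$ of $D$ with $\langle\psi,k\rangle>0$. Shortening it, we may assume $\|k\|\le2\tau$. Put
$$x_0=\tfrac12(p_1+2\tau e+p_2),\qquad u=x_0+\tfrac12k.$$
By convexity, $(x_0,u)$ is an edge, and so is $(x_0+se,x_0+s'e)$ whenever $-\tau\le s\le s'\le\tau$. The numbers $\rho=\langle\psi,u-x_0\rangle$ and $\sigma=\langle e,u-x_0\rangle$ satisfy $0<\rho\le\sigma\le\tau$.

**Step 2. The mapping.** Let $g(r)=\frac r4(2+\sin\ln r)$ for $r>0$, and $g(r)=0$ for $r\le0$. This function is nondecreasing and $1$-Lipschitz. Set $T=x_0$ outside $D$, and on $D$ set
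$$Tx=x_0+P_{[-\tau,\tau]}\big(\langle e,x-x_0\rangle-g(\langle\psi,x-x_0\rangle)\big)\,e.$$
Along an edge of $D$ with increment $k'$, the argument of $P_{[-\tau,\tau]}$ changes by an amount between $\langle\varphi,k'\rangle\ge0$ and $\langle e,k'\rangle\le\|k'\|$. So $T$ is $G$-nonexpansive, and $Tx_0=x_0$.

**Step 3. Divergence.** Here $S=I$. Put $r_n=\langle\psi,x_n-x_0\rangle$ and $s_n=\langle e,x_n-x_0\rangle$. Then $(n+1)r_{n+1}=\rho+nr_n/2$, so $nr_n=2\rho(1-2^{-n})$. In particular, $g(r_n)$ and $ng(r_n)/2$ lie in $[0,\rho]$. By induction, $0\le s_n\le\sigma$, the projection $P_{[-\tau,\tau]}$ does not change its argument at $x_n$, and
$$(n+1)s_{n+1}=ns_n+\sigma-\tfrac n2g(r_n).$$
Now $\frac n2g(r_n)=\frac\rho4\big(2+\sin\ln\frac{2\rho}n\big)+o(1)$. Summing, and using the Riemann sums of $\int_0^1t^{-\mathrm i}\,dt=(1-\mathrm i)^{-1}$, we find
$$s_n=\sigma-\frac\rho2-\frac{\rho}{4\sqrt2}\sin\Big(\ln\frac{2\rho}n+\frac\pi4\Big)+o(1).$$
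Thus $\{s_n\}$ has no limit. $\square$

For a closed convex cone $K\subset H$, let $G_K$ be the graph on $H$ whose edges are the pairs $(x,y)$ with $y-x\in K$. Its components are the translates of $K-K$, and they are closed when $K^*\subset K$. Theorems 1 and 2 therefore give the following characterization.

**Corollary 1.** *Let $E(G)$ be convex and contain all loops, and let $D$ be a component. Suppose that $D$ and its edge cone are closed, or that $G=G_K$. Then the following are equivalent.*

(a) $K^*\subset K$.

(b) *For every $x_0\in D$ and all data satisfying (H2), (H3), (i) and (ii), the sequence (1) converges strongly to the solution of $z=P_\Gamma f(z)$.*

(c) *For all such data, the sequence (1) converges weakly.*

Without obtuseness, convergence can be restored by a condition on the anchors. Call $u$ *ascending* if $u\preceq Su$ and $u\preceq Tu$.

**Theorem 3.** *Assume (H1)–(H3), and let $\preceq$ be closed in $C\times C$. Suppose that $x_0$ is ascending, that $x_0\preceq f(x_0)$, and that $f(p)$ is ascending whenever $p\in\Gamma$ and $x_0\preceq p$. Let $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\beta_n\gamma_n>0$.*

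*Then (1) converges strongly to a point $z\in\Gamma$ with $f(z)\preceq z$. Every $p\in\Gamma$ with $f(z)\preceq p$ satisfies*
$$z\preceq p\qquad\text{and}\qquad\langle f(z)-z,p-z\rangle\le0.$$

**Proof.** Choose $n_0$ and $\delta>0$ such that $t_n=\beta_n/(1-\alpha_n)\in[\delta,1-\delta]$ for $n\ge n_0$. The relation $\preceq$ is closed and convex, hence weakly closed. We use the following fact repeatedly:
$$w_j\in D,\quad w_j\rightharpoonup w,\quad w_j\preceq w,\quad Rw_j\to0\quad\Longrightarrow\quad w\in\Gamma.\tag{11}$$
Indeed, for $U\in\{S,T\}$, Lemma 1 gives $\|w_j-Uw\|\le\|w_j-w\|+o(1)$. On the other hand, $\|w_j-Uw\|^2=\|w_j-w\|^2+\|w-Uw\|^2+o(1)$. So $Uw=w$.

In Steps 1–3, fix an ascending $u\in D$ and define
$$y_{n_0}=u,\qquad y_{n+1}=\alpha_nu+(1-\alpha_n)W_{t_n}y_n.\tag{12}$$

**Step 1. The least solutions above $u$.** The sequence $\{W^ku\}$ is increasing. By (2), it is bounded and $RW^ku\to0$. Any weak cluster point $q_0$ is an upper bound of it, so $q_0\in\Gamma$ by (11). If $p\in\Gamma$ and $u\preceq p$, then $W^ku\preceq p$ for all $k$, and hence $q_0\preceq p$.

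The set $\Lambda=\{p\in\Gamma:q_0\preceq p\preceq q_0\}$ is convex, and it is closed by (11). Put $q=P_\Lambda u$ and $\rho=\|u-q\|$. By induction, $u\preceq y_n\preceq q$ and $\|y_n-q\|\le\rho$.

**Step 2. An approximate lower bound.** Put $\Lambda_0=\{p\in\Lambda:\|p-q\|\le\rho\}$ and
$$r_n=\inf\{\|y-p\|:y\preceq y_n,\ p\in\Lambda_0\}.$$
We show that $r_n\to0$. Applying the $n$th step of (12) to a competitor $y$ gives $r_{n+1}\le r_n+2\rho\alpha_n$. Suppose that $\limsup r_n>2\varepsilon>0$. Since $\alpha_n\to0$, for each $i$ there is a block $I_i$ of $i$ consecutive integers, all greater than $n_0+i$, on which $r_n>\varepsilon$.

Let $u_{n,k}=W_{t_{n-1}}\cdots W_{t_{n-k}}u$, with $u_{n,0}=u$. For each $m\ge n_0$, (2) gives
$$\sum_{k\ge0}\|Ru_{m+k,k}\|^2\le c:=\frac{\rho^2}{\kappa\delta^2}.$$
When $n\in I_i$ and $0\le k<i$, the index $m=n-k$ takes at most $2i$ values. Averaging over $I_i$, we find $n_i\in I_i$ with $\sum_{k<i}\|Ru_{n_i,k}\|^2\le2c$.

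Pass to a subsequence along which $t_{n_i-j}\to\tau_j$ for each $j\ge1$, and put $v_k=W_{\tau_1}\cdots W_{\tau_k}u$. We have
$$d(W_sy,W_ty')\le d(y,y')+|s-t|\,d(Sy',Ty'),$$
so $d(u_{n_i,k},v_k)\to0$ for each $k$. Since $R$ is $d$-Lipschitz, $\sum_k\|Rv_k\|^2\le2c$. The sequence $\{v_k\}$ is increasing, with $u\preceq v_k\preceq q$ and $\|v_k-q\|\le\rho$. By (11) and Step 1, it has a weak cluster point $p\in\Lambda_0$.

Consider the convex set $\Omega=\{y:y\preceq y_{n_i}\text{ for all large }i\}$. Fix $\sigma\in(0,1)$ and put $V_jy=\sigma u+(1-\sigma)W_{\tau_j}y$. For fixed $j$, large $i$ and $n=n_i-j$, we have $\beta_n\ge(1-\sigma)\tau_j$ and $\gamma_n\ge(1-\sigma)(1-\tau_j)$. Thus
$$y_{n+1}=(1-\sigma)W_{\tau_j}y_n+\sigma y',$$
where $y'$ is a convex combination of $u$, $Sy_n$ and $Ty_n$. Since $u\preceq y'$, we get $V_jy_n\preceq y_{n+1}$. Therefore $V_1\cdots V_ku\in\Omega$ for every $k$.

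Letting $\sigma\to0$ gives $v_k\in\overline\Omega$. As $\overline\Omega$ is weakly closed, $p\in\overline\Omega$. Hence $r_{n_i}\to0$, a contradiction.

**Step 3. Convergence of (12).** Let $Ry_{n_j}\to0$, and let $w$ be a weak cluster point of $\{y_{n_j}\}$. Step 2 and the weak compactness of $\Lambda_0$ give $p\in\Lambda_0$ with $p\preceq w$. Thus
$$y_n\preceq q\preceq p\preceq w\preceq q.$$
By (11), $w\in\Lambda$, so $\langle u-q,w-q\rangle\le0$. Since $y_{n_j+1}-y_{n_j}\to0$, the numbers $b_n=2\langle u-q,y_{n+1}-q\rangle$ satisfy $\limsup_jb_{n_j}\le0$. By (2) and Lemma 1(2),
$$\|y_{n+1}-q\|^2\le(1-\alpha_n)\|y_n-q\|^2+\alpha_nb_n-\kappa\beta_n\gamma_n\|Ry_n\|^2.$$
Lemma 9 gives $y_n\to q$.

If $p\in\Gamma$ and $u\preceq p$, then $y_n\preceq q\preceq p$, and
$$\begin{aligned}\|y_{n+1}-p\|^2&\le(1-\alpha_n)^2\|y_n-p\|^2+2\alpha_n\langle u-p,y_{n+1}-p\rangle\\&=\|y_n-p\|^2-2\alpha_n\big(\langle u-q,p-q\rangle+o(1)\big).\end{aligned}$$
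As $\sum\alpha_n=\infty$, this forces $\langle u-q,p-q\rangle\le0$.

**Step 4. The viscosity term.** We adapt the reduction of Suzuki [19]. Write $q(u)$ for the limit of (12). For ascending $u,u'\in D$, Step 1 shows that $u\preceq u'$ implies $q(u)\preceq q(u')$. Comparing the two sequences (12) gives $\|q(u)-q(u')\|\le d(u,u')$.

Put $z_0=q(x_0)$ and $z_{k+1}=q(f(z_k))$. Since $x_0\preceq f(x_0)\preceq f(z_0)$, induction shows that this sequence is well defined and increasing. By Lemma 1(2), $\|z_{k+1}-z_k\|\le\theta\|z_k-z_{k-1}\|$. Its limit $z$ satisfies $x_0\preceq z_k\preceq z$ and belongs to $\Gamma$ by (11). Moreover, $\|q(f(z))-z_{k+1}\|\le\theta\|z-z_k\|$, so $z=q(f(z))$.

Take $u=f(z)$ in (12). Then $d(y_n,z)=\|y_n-z\|\to0$, and
$$d(x_{n+1},y_{n+1})\le\big(1-(1-\theta)\alpha_n\big)d(x_n,y_n)+\alpha_n\theta\,d(y_n,z).$$
Lemma 9, with $e_n=0$, gives $x_n\to z$. The stated properties of $z$ follow from Steps 1 and 3. $\square$

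For the Halpern form of (1), only the initial conditions on $x_0$ remain.

**Corollary 2.** *Assume (H1)–(H3) with $f\equiv x_0$, let $\preceq$ be closed, and let $x_0$ be ascending. With the weights of Theorem 3, the sequence (1) converges strongly to the point of $\{p\in\Gamma:x_0\preceq p\}$ nearest to $x_0$. This point is also a least element of that set.*

**Remark 1.** Our results compare with [4, Theorem 1] as follows.

1. By Lemma 2, the graph in [4] is complete, so $D=C$ is closed and obtuse. Theorem 1 covers this case and needs no zero of $aA+(1-a)B$. It also omits the assumption that the weights have bounded variation.
2. The statement in [4] needs two corrections. The limit is the solution of $z=P_\Gamma f(z)$, as in the proof given there, rather than $P_\Gamma f(x_0)$. A restriction on $\beta_n\gamma_n$ is also required. To see this, take the complete graph on $\mathbb R$, with $T=A=B=I$, $\lambda=1$, $f\equiv1$ and $\alpha_n=\beta_n=1/(n+3)$. Then $\Gamma=\{0\}$, but $x_n\to1/2$.
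3. The same example shows that condition (ii) cannot be relaxed to $\alpha_n=O(\beta_n\gamma_n)$.

## 4. Application

Let $g:C\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Following [4], a point $x$ is a *$G$-minimizer* of $g$ if $g(x)\le g(y)$ for every edge $(x,y)$. For $r>0$, put
$$\operatorname{prox}_{rg}x=\operatorname*{argmin}_{y\in C}\Big\{g(y)+\frac1{2r}\|y-x\|^2\Big\}.$$

**Theorem 4.** *Assume (H1), with $D$ closed and obtuse. Let $T$ be $G$-nonexpansive, let $f$ be a $G$-contraction with $f(x_0)\in D$, and let $\operatorname{prox}_{rg}$ preserve edges. Suppose that $\Gamma=D\cap F(T)\cap\operatorname{argmin}_Cg\ne\emptyset$. Under conditions (i) and (ii), the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_n\operatorname{prox}_{rg}x_n+\gamma_nTx_n$$
*converges strongly to the solution of $z=P_\Gamma f(z)$. In particular, the limit is a $G$-minimizer of $g$ fixed by $T$.*

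**Proof.** The proximal mapping is firmly nonexpansive, so $A=B=I-\operatorname{prox}_{rg}$ is $1$-GISM. With $\lambda=1$, we have $S=\operatorname{prox}_{rg}$ and $VI(C,A)=F(S)=\operatorname{argmin}_Cg$. Apply Theorem 1. $\square$

The following examples show the range of the results.

**Example 1.** Let $C=\mathbb R^3\times[0,1]$, and let $(x,y)\in C\times C$ be an edge when $x_1\le y_1$ and $x_2\le y_2$. Then $D=C$ and $K_0=\mathbb R_+^2\times\mathbb R^2$. Since $K^*=\mathbb R_+^2\times\{0\}^2$, the component is obtuse. Define
$$Tx=\Big(\frac{x_1}2,\ \frac{x_2}2,\ \frac{x_3}2+\frac34(x_1-x_2),\ x_4\Big),\qquad A=I-T,\qquad B\equiv(0,0,0,1).$$
For $k\in K$, put $r=(k_1^2+k_2^2)^{1/2}$. Then $|k_1-k_2|\le r$, and hence
$$\|k\|^2-\|Tk\|^2\ge\tfrac3{16}(r-2|k_3|)^2\ge0.$$
So $T$ is $G$-nonexpansive, and $A$ and $B$ are $\frac12$-GISM. For $\lambda\in(0,1)$, the mapping $S$ multiplies the first two coordinates by $1-\lambda a/2$, so it preserves edges. Also $\Gamma=\{0\}$. Theorem 1 applies for every $x_0$ and every $G$-contraction $f$.

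However, $v=(2,-2,3,0)$ gives $\langle Tv,v\rangle=17.5>17=\|v\|^2$. Thus $T$ is neither quasi-nonexpansive nor pseudocontractive, and $A$ is not monotone. Moreover, $aA+(1-a)B$ has no zero.

**Example 2.** Condition (a) of Corollary 1 holds for $G_K$ whenever $K$ is self-dual. This includes the nonnegative cone of $L^2$ and the cone of positive semidefinite matrices. By the weak maximum principle, it also holds for the nonnegative cone of $H_0^1$ on a bounded domain, with the Dirichlet inner product.

A circular cone of half-aperture $\omega\in(0,\pi/2]$ in dimension at least two has a dual cone of half-aperture $\pi/2-\omega$. For its graph, (1) converges for all admissible data exactly when $\omega\ge\pi/4$. Corollary 2 applies for every $\omega$.

## 5. Conclusions

On convex graphs with loops, and under (H2) and (H3), the convergence of (1) is governed by the edge cone. On a closed component with a closed edge cone, the inclusion $K^*\subset K$ is necessary and sufficient for convergence for all data with $\sum\alpha_n=\infty$ and $\alpha_n=o(\beta_n\gamma_n)$. Symmetric graphs are the extreme case $K^*=\{0\}$. For other cones, convergence still holds under the closedness, order and weight conditions of Theorem 3. For edge cones that are not closed, we have proved that obtuseness is sufficient and make no claim of necessity.

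## References

1. Kangtunyakarn, A. The variational inequality problem in Hilbert spaces endowed with graphs. *J. Fixed Point Theory Appl.* **2020**, *22*, 4.
2. Jachymski, J. The contraction principle for mappings on a metric space with a graph. *Proc. Am. Math. Soc.* **2008**, *136*, 1359–1373.
3. Tiammee, J.; Kaewkhao, A.; Suantai, S. On Browder's convergence theorem and Halpern iteration process for G-nonexpansive mappings in Hilbert spaces endowed with graphs. *Fixed Point Theory Appl.* **2015**, *2015*, 187.
4. Kheawborisut, A.; Kangtunyakarn, A. An approximation algorithm for the combination of G-variational inequalities and fixed point problems. *Mathematics* **2025**, *13*, 122.
5. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
6. Khuangsatung, W.; Singta, A.; Kangtunyakarn, A. A regularization method for solving the G-variational inequality problem and fixed-point problems in Hilbert spaces endowed with graphs. *J. Inequal. Appl.* **2024**, *2024*, 15.
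7. Sripattanet, A.; Kangtunyakarn, A. Approximation of G-variational inequality problems and fixed-point problems of G-κ-strictly pseudocontractive mappings by an intermixed method endowed with a graph. *J. Inequal. Appl.* **2023**, doi:10.1186/s13660-023-02975-5.
8. Alfuraidan, M.R. Fixed points of monotone nonexpansive mappings with a graph. *Fixed Point Theory Appl.* **2015**, *2015*, 49.
9. Espínola, R.; Wiśnicki, A. The Knaster–Tarski theorem versus monotone nonexpansive mappings. arXiv:1705.07601.
10. Song, Y.; Chen, R. Pazy's fixed point theorem with respect to the partial order in uniformly convex Banach spaces. arXiv:1606.08216.
11. Shukla, R.; Wiśnicki, A. Iterative methods for monotone nonexpansive mappings in uniformly convex spaces. *Adv. Nonlinear Anal.* **2021**, *10*, 1061–1070.
12. Moreau, J.-J. Décomposition orthogonale d'un espace hilbertien selon deux cônes mutuellement polaires. *C. R. Acad. Sci. Paris* **1962**, *255*, 238–240.
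13. Németh, A.B.; Németh, S.Z. Lattice-like operations and isotone projection sets. arXiv:1212.4415.
14. Asplund, E. Averaged norms. *Israel J. Math.* **1967**, *5*, 227–233.
15. Reich, S. Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* **1980**, *75*, 287–292.
16. Shioji, N.; Takahashi, W. Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. *Proc. Am. Math. Soc.* **1997**, *125*, 3641–3645.
17. Maingé, P.-E. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. *Set-Valued Anal.* **2008**, *16*, 899–912.
18. Vigeral, G. A zero-sum stochastic game with compact action sets and no asymptotic value. *Dyn. Games Appl.* **2013**, *3*, 172–186.
19. Suzuki, T. Moudafi's viscosity approximations with Meir–Keeler contractions. *J. Math. Anal. Appl.* **2007**, *325*, 342–352.
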